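# Sharp Dimension Thresholds for Minimum Error Training of Subspace Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Minimum Error Learning Subspace method (MELS) of Watanabe and Katagiri seeks a local minimum of a smoothed recognition error. We ask how much more an efficient design method could guarantee. For every fixed number $K\ge2$ of classes and every $\varepsilon>0$, we prove that it is NP-hard to find class subspaces, of any dimensions, with error below $1-1/K-\varepsilon$, even when low-dimensional subspaces recognize the training set perfectly. We then allow $m$ zero coordinates to be appended to the $d$-dimensional patterns, which amounts to letting $m$ base vectors per class carry weights. For two classes, $m=\lfloor d/2\rfloor$ permits error-free training on every separable set in polynomial time, whereas for $m\le\rho d$ with fixed $\rho<1/2$ it is NP-hard to beat guessing by a constant. For three or more classes, the threshold for error-free training is $m/d=1$. The lower bounds are worst-case, and they hold for training sets with inverse-polynomial margin.

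## 1 Introduction

The Subspace Method (SM) represents each class by a linear subspace and assigns a pattern to the nearest one [2]. Watanabe and Katagiri [1] connected its training to the recognition error. Their method, MELS, performs stochastic descent on a smoothed error count, and their convergence theorem asserts that it reaches a local minimum. The theorem does not bound the error of that minimum. It is natural to hope that restarts, better learning coefficients or larger subspaces would give such a bound, at least when error-free subspaces exist.

Experience with neural networks supports one version of this hope, since a hard training problem can become easy when the model is enlarged [6, 9]. SM has a particularly simple enlargement. One appends $m$ zeros to every pattern in $\mathbb R^d$ and chooses the subspaces in $\mathbb R^{d+m}$. The zeros carry no information, and the decision rule and the MELS update keep their form.

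This paper shows that, unless P = NP, no polynomial-time method for ordinary SM can guarantee a constant advantage over guessing on separable data. It also determines the ratio $m/d$ at which error-free training becomes tractable. The table summarizes the results for $m=\lfloor\rho d\rfloor$, with $K,\rho,\varepsilon$ fixed. Each row concerns training sets that ordinary SM can separate.

| Classes | Padding ratio | Worst-case training error | Theorem |
|---|---|---|---|
| $K=2$ | $\rho<1/2$ | NP-hard to get below $1/2-\varepsilon$ | 2 |
| $K=2$ | $\rho\ge1/2$ | zero in polynomial time | 1 |
| $K\ge3$ | $\rho<1/4$ | NP-hard to get below $1-1/K-\varepsilon$ | 3 |
| $K\ge3$ | $\rho<1$ | NP-hard to get below $(1-\rho)/10$ | 4 |
| $K\ge3$ | $\rho\ge1$ | zero in polynomial time | 1 |

## 2 Subspace Methods and Their Training

### 2.1 Decision Rule and Recognition Error

A *training set* $\Omega$ is a finite list of pairs $(x,k)$ with $0\ne x\in\mathbb Q^d$ and $k\in\{1,\dots,K\}$. Repetitions are allowed. It is *balanced* if all labels occur equally often. A *quadratic classifier* consists of symmetric matrices $C_1,\dots,C_K$ and assigns $x$ to

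$$\arg\max_s g_s(x),\qquad g_s(x)=x^TC_sx. \tag{1}$$

Ties go to the smallest index. The *error* is the fraction of $\Omega$ that is misrecognized. The classifier *separates* $\Omega$ with *margin* $\gamma>0$ if

$$g_k(x)-g_s(x)\ge\gamma\|x\|^2\qquad((x,k)\in\Omega,\ s\ne k). \tag{2}$$

In a *subspace classifier*, $C_s$ is the orthogonal projection $P_s=U_s(U_s^TU_s)^{-1}U_s^T$ onto the range $\mathcal V_s$ of a base matrix $U_s$. We allow subspaces of every dimension, including the trivial ones. For matrices, $\|\cdot\|$ denotes the operator norm.

### 2.2 A Brief Review of Related Results

The CLAFIC method and Kohonen's Learning Subspace Method (LSM) are treated in [2]. The multiple similarity method [3] attaches weights to the base vectors. Later analyses of subspace classifiers include consistency [4] and information-theoretic limits [5]. We know of no earlier hardness theorem for minimizing their training error.

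The closest results concern other classifiers. Blum and Rivest [6] proved that exact training is NP-complete for small networks, including the exclusive-or of two halfspaces. This resembles SM with two lines, whose decision function is a product of two linear forms. Khot and Saket [7] proved that an intersection of two halfspaces is hard to learn with accuracy $1/2+\varepsilon$ by any function of a constant number of halfspaces. Their hypotheses do not include subspaces of unrestricted dimension. Diakonikolas, O'Donnell, Servedio and Wu [8] proved hardness of accuracy $1/2+\varepsilon$ for all quadratic threshold functions. Their result necessarily uses noisy data, because linear programming solves the separable case.

Our lower bounds need neither noise nor a restriction on the subspace dimensions. Their source is the constraint $P_s^2=P_s$, which MELS maintains by orthonormalization.

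## 3 Limits of Minimum Error Subspace Training

### 3.1 Formalization of Padding

An *$m$-padded subspace classifier* uses subspaces of $\mathbb R^{d+m}$ and the discriminant functions $g_s(x)=\|P_s(x,0)\|^2$. It is the quadratic classifier whose matrix $C_s$ is the leading $d\times d$ block of $P_s$. The following form of Halmos's dilation [10] describes these blocks.

**Lemma 1.** *A symmetric $d\times d$ matrix $C$ is the leading block of an orthogonal projection of $\mathbb R^{d+m}$ if and only if its eigenvalues lie in $[0,1]$ and at most $m$ of them lie in $(0,1)$. The projection can be chosen to have the same rank as $C$.*

*Proof.* If $G$ is the $d\times m$ off-diagonal block of the projection, then $C-C^2=GG^T$. This gives necessity. Conversely, take orthonormal eigenvectors of $C$ and keep those with eigenvalue one. Replace each eigenvector $u$ with eigenvalue $c\in(0,1)$ by $(\sqrt c\,u,\sqrt{1-c}\,e)$, using a different new coordinate vector $e$ each time. Project onto the span of these vectors. □

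Padding therefore interpolates between SM, at $m=0$, and a fully weighted method of the type in [3], at $m=d$.

**Theorem 1.** *Suppose that some quadratic classifier separates $\Omega$. Then rational base matrices of an $m$-padded subspace classifier separating $\Omega$ can be computed in polynomial time, with $m=\lfloor d/2\rfloor$ if $K=2$ and with $m=d$ for arbitrary $K$.*

*Proof.* See Appendix A. □

### 3.2 Ingredients of the Lower Bounds

The lower bounds combine a spectral obstruction, a hard family of spectra, and a training set that forces any useful classifier into that family.

For a symmetric matrix $B$ and $\lambda>0$, put

$$F_B(\lambda)=\#\{\text{eigenvalues}>\lambda\}-\#\{\text{eigenvalues}<-\lambda\}. \tag{3}$$

**Lemma 2.** *Let $P,P'$ be orthogonal projections and let $T>0$. Suppose that $B$ is obtained from $T(P-P')$ by deleting $r$ rows and the corresponding columns. Then $\|B\|\le T$, and*

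$$|F_B(\lambda)-F_B(\lambda')|\le2r\qquad(0<\lambda,\lambda'<T). \tag{4}$$

*Proof.* We use the classical symmetry of the spectrum of $A=P-P'$, with the argument of [11]. The matrix $S=I-P-P'$ satisfies $AS=-SA$ and $A^2+S^2=I$. Thus $\|A\|\le1$, and for $|\beta|<1$ the matrix $S$ maps the $\beta$-eigenspace of $A$ injectively into the $(-\beta)$-eigenspace. Hence $F_{TA}$ is constant on $(0,T)$. By Cauchy interlacing, the deletion lowers each count in (3) by a number between $0$ and $r$. Therefore $|F_B-F_{TA}|\le r$. □

The next lemma produces numbers that either almost all coincide or are spread out. It is a variant of known gap theorems for real linear equations [12, 14, 15], with the sign and spacing properties needed here.

**Lemma 3.** *Fix $\delta$, the reciprocal of an integer at least two. From a Boolean formula one can compute in polynomial time an integer $n$, a rational $\tau\in(0,1/8]$, and linear forms $h_1,\dots,h_D$ in $w=(w_0,\dots,w_n)$ with integer coefficients. The coefficients, $D$ and $1/\tau$ are bounded by $n^{O(1)}$, and $\delta D$ is an integer at least $2n+4$. Moreover:*

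*(a) If the formula is satisfiable, there are $w^*\in\{0,1\}^{n+1}$ with $w_0^*=1$ and a set $J$ of $\delta D$ indices such that $h_i(w^*)\ge0$ for all $i$, and $h_i(w^*)=0$ for $i\notin J$.*

*(b) Otherwise, for every real $w$ with $w_0=1$, every interval of length $\tau$ contains $h_i(w)$ for at most $\delta D$ indices $i$.*

*Proof.* See Appendix B. □

**Lemma 4.** *Fix $K\ge2$ and $\varepsilon>0$. For $n,N\ge1$ put $M=N+2n+3$. There is an integer $R=O(M^3)$, computable from $M$ alone, with the following property. Let*

$$L(w)=\operatorname{diag}(\ell_1(w),\dots,\ell_N(w)), \tag{5}$$

*where the $\ell_i$ are linear forms in $w_0,\dots,w_n$ with rational coefficients of modulus at most two. Given $L$ and a rational $\eta\in(0,1)$, one can construct in polynomial time a balanced $K$-class training set in $\mathbb R^N\oplus\mathbb R^{2n+3}$ such that:*

*(a) For every $w\in\{0,1\}^{n+1}$ with $w_0=1$, there are symmetric matrices $Z_s$ with $\|Z_s\|\le1/4$ for which the classifier $(sL(w)\oplus Z_s)_{s=1}^K$ has margin at least $\eta M^{-O(1)}$.*

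*(b) If a quadratic classifier has error below $1-1/K-\varepsilon$, then for some $s<s'$ the leading $N\times N$ block of $C_{s'}-C_s$ has the form*

$$c\,(L(w)+E),\qquad c\ne0,\quad w_0=1,\quad \|w\|_\infty\le R,\quad\|E\|\le\eta. \tag{6}$$

*(c) Each pattern has norm at most $M^{O(1)}$, and its component in $\mathbb R^{2n+3}$ has norm at least one.*

*Proof.* See Appendix C. □

All three reductions choose their parameters in the same order. We apply Lemma 3 with a small constant $\delta$, and then choose $N$, which determines $R$. Next we choose $\kappa\le1$, the reciprocal of a polynomially bounded integer, so that

$$|\kappa h_i(w)|\le\tfrac14\qquad(1\le i\le D,\ \|w\|_\infty\le R). \tag{7}$$

Finally we put $\eta=\kappa\tau/6\le1/48$. For an unsatisfiable formula and $w_0=1$, Lemma 3(b) gives the following property.

> **(S)** An interval of length $6\eta$ contains at most $\delta D$ of the numbers $\kappa h_i(w)$. Consequently, if $|\alpha_i-(1-\kappa h_i(w))|\le\eta$ for all $i$, an interval of length $4\eta$ contains at most $\delta D$ of the $\alpha_i$.

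### 3.3 Hardness for Two Classes

In the following theorems, the exponent in the margin $d^{-O(1)}$ depends only on the fixed constants.

**Theorem 2.** *Fix $0\le\rho<1/2$ and $0<\varepsilon<1/2$. For balanced two-class training sets in $\mathbb Q^d$, it is NP-hard to distinguish between these cases:*

- *an unpadded subspace classifier separates the set with margin $d^{-O(1)}$;*
- *every $\lfloor\rho d\rfloor$-padded subspace classifier has error at least $1/2-\varepsilon$.*

*Proof.* Choose $\delta$ with $2\rho+11\delta<1$. Apply Lemma 4 with $N=D$ and $\ell_i=w_0-\kappa h_i$. Append zeros to the patterns until their dimension is $d=(1+3\delta)D$. These zeros belong to the training set itself, and there are at least $\delta D+2n+3$ of them.

Suppose that the formula is satisfiable. With $w^*$ from Lemma 3(a), put

$$C_1=0\oplus(\tfrac12I+Z_1),\qquad C_2=L(w^*)\oplus(\tfrac12I+Z_2). \tag{8}$$

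The difference $C_2-C_1$ is the same as in Lemma 4(a), so the margin is inverse-polynomial. The diagonal entries of $L(w^*)$ lie in $[3/4,1]$ and equal one outside $J$. Thus each $C_s$ has spectrum in $[0,1]$, with at most $\delta D+2n+3$ eigenvalues in $(0,1)$. Lemma 1 realizes (8) by subspaces of $\mathbb R^d$.

Suppose that the formula is unsatisfiable but that a padded classifier has error below $1/2-\varepsilon$. Lemma 4(b) gives a matrix $B=L(w)+E$. After interchanging the two projections if $c<0$, Lemma 2 applies with

$$T=1/|c|,\qquad r=3\delta D+\lfloor\rho d\rfloor\le(\rho+5\delta)D. \tag{9}$$

By Weyl's inequality, the eigenvalues $\alpha_i$ of $B$ can be numbered so that each is within $\eta$ of $1-\kappa h_i(w)$. By (7) they all lie in $(1/2,T]$, so $F_B(1/2)=D$. By (S), $F_B(T-\eta)\le\delta D$. Now (4) gives $(1-\delta)D\le(2\rho+10\delta)D$, contrary to the choice of $\delta$. □

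### 3.4 Hardness for More Classes

The two projections in (8) are essentially $0$ and $I$. Three projections cannot all differ in this way. To reach the guessing level for arbitrary $K$, we use $K$ nearly parallel subspaces instead.

**Theorem 3.** *Fix $K\ge2$, $0\le\rho<1/4$ and $0<\varepsilon<1/2$. Given a balanced $K$-class training set in $\mathbb Q^d$ and an integer $p$, it is NP-hard to distinguish between these cases:*

- *an unpadded subspace classifier, with all subspaces of dimension $p$, separates the set with margin $d^{-O(1)}$;*
- *every $\lfloor\rho d\rfloor$-padded subspace classifier, with subspaces of any dimensions, has error at least $1-1/K-\varepsilon$.*

*For $\rho=0$, this remains true under the restriction $p\le d^{\varepsilon}$.*

*Proof.* Choose $\delta$ with $4\rho+11\delta<1$. Put $N_0=(2D)^{\lceil1/\varepsilon\rceil}$ if $\rho=0$, and $N_0=0$ otherwise. Apply Lemma 4 with $N=2D+N_0$ and

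$$L(w)=\operatorname{diag}(w_0-\kappa h_i(w))_{i=1}^D\ \oplus\ (-w_0I_D)\ \oplus\ 0_{N_0}. \tag{10}$$

Append zeros until $d=N+4\delta D$. At least $2\delta D+2n+3$ zeros are appended.

Suppose that the formula is satisfiable. Let $\gamma\le1$ be the inverse-polynomial margin given by Lemma 4(a) for $w^*$, and put $\theta=\gamma/(8K^2)$. We define $C_s$ blockwise.

- On the coordinate plane $(i,D+i)$, for $i\le D$ outside $J$, use the rank-one projection

$$\begin{pmatrix}\frac12+\theta s&\sqrt{\frac14-\theta^2s^2}\\ \sqrt{\frac14-\theta^2s^2}&\frac12-\theta s\end{pmatrix}. \tag{11}$$

- On the plane $(i,D+i)$ for $i\in J$, use $\frac12I+\theta s\operatorname{diag}(1-\kappa h_i(w^*),-1)$.
- On the next $N_0$ coordinates use zero, and on the last $2n+3$ use $\frac12I+\theta Z_s$.

The square root in (11) is within $2\theta^2K^2$ of $1/2$. Hence there is a matrix $C_0$, independent of $s$, with

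$$\|C_s-C_0-\theta(sL(w^*)\oplus Z_s)\|\le2\theta^2K^2. \tag{12}$$

The margin is therefore at least $\theta\gamma-4\theta^2K^2=\theta\gamma/2$. Each $C_s$ has spectrum in $[0,1]$, with $2\delta D+2n+3$ eigenvalues in $(0,1)$, and has rank $p=D+\delta D+2n+3\le2D$. Lemma 1 gives the required subspaces. If $\rho=0$, then $p\le d^\varepsilon$.

Suppose that the formula is unsatisfiable but that a padded classifier has error below $1-1/K-\varepsilon$. As before, Lemma 2 applies to $B=L(w)+E$, now with $r=4\delta D+\lfloor\rho d\rfloor\le(2\rho+5\delta)D$. The spectrum of $B$ consists of $D$ numbers $\alpha_i>1/2$ as in (S), $D$ numbers within $\eta$ of $-1$, and $N_0$ numbers within $\eta$ of zero. In particular, $T\ge1-\eta$ and $F_B(1/2)=0$.

If $T>1+2\eta$, then (S) gives

$$F_B(1+2\eta)-F_B(1-2\eta)\ge(1-\delta)D. \tag{13}$$

If $T\le1+2\eta$, then every $\alpha_i$ is at most $1+2\eta$, and (S) gives

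$$F_B(1/2)-F_B(1-2\eta)\ge(1-\delta)D. \tag{14}$$

In both cases (4) yields $1-\delta\le4\rho+10\delta$, a contradiction. □

For error-free training, a third class doubles the padding that is needed. The obstruction is that one discriminant function can be forced to lie strictly between two others.

**Theorem 4.** *Fix $K\ge3$ and $0\le\rho<1$. For $K$-class training sets in $\mathbb Q^d$, not necessarily balanced, it is NP-hard to distinguish between these cases:*

- *an unpadded subspace classifier separates the set with margin $d^{-O(1)}$;*
- *every $\lfloor\rho d\rfloor$-padded subspace classifier has error at least $(1-\rho)/10$.*

*Proof.* Only the labels $1,2,3$ will occur. Choose $\delta<(1-\rho)/70$. Apply Lemma 4 with two classes, $\varepsilon=1/10$, $N=D+1$ and

$$L(w)=\operatorname{diag}(\kappa h_1(w),\dots,\kappa h_D(w),w_0). \tag{15}$$

Call the resulting list $\Omega'$. Let $\Omega''$ consist of the $D$ test patterns $e_i+\eta e_{D+1}$ $(1\le i\le D)$, all with label 2. Repeat both lists so that their lengths are equal.

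Write the pattern space as $\mathbb R^D\oplus X$, where $\dim X=2n+4$. Place two copies of $\Omega'$ and $\Omega''$ in $\mathbb R^D\oplus X_1\oplus X_2$. Copy $a\in\{1,2\}$ uses $X_a$ in place of $X$, and the labels $a,a+1$ in place of $1,2$. Append zeros until $d=(1+5\delta)D$. At least $3\delta D$ zeros are appended.

Suppose that the formula is satisfiable. Put $H=\operatorname{diag}(\kappa h_i(w^*))$. The classifier of Lemma 4(a) has the form $sH\oplus W_s$ $(s=1,2)$, with $\|W_s\|\le2$. It also separates $\Omega''$, where $g_2-g_1=\kappa h_i(w^*)+\eta^2\ge\eta^2$. Let $\Pi$ be the projection onto the coordinates in $J$, and put

$$\begin{aligned}
C_1&=(\tfrac12\Pi+\theta H)\oplus(\tfrac12I+\theta W_1)\oplus0,\\
C_2&=(\tfrac12\Pi+2\theta H)\oplus(\tfrac12I+\theta W_2)\oplus(\tfrac12I+\theta W_1),\\
C_3&=(\tfrac12\Pi+3\theta H)\oplus0\oplus(\tfrac12I+\theta W_2),
\end{aligned} \tag{16}$$

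with $C_s=0$ for $s>3$. On copy $a$, the difference $g_{a+1}-g_a$ is $\theta$ times the original difference. At $\theta=0$, both $g_a$ and $g_{a+1}$ exceed every other discriminant by at least half the squared norm of the $X_a$-component, and hence by at least $\eta^2/2$. All patterns have polynomially bounded norm, so a sufficiently small inverse-polynomial $\theta>0$ gives inverse-polynomial margin. For such $\theta$, each $C_s$ has spectrum in $[0,1]$, with at most $\delta D+2(2n+4)\le3\delta D$ eigenvalues in $(0,1)$. Lemma 1 applies.

Suppose that the formula is unsatisfiable but that a padded classifier has error below $(1-\rho)/10$. The error rates on the four lists then sum to less than $2(1-\rho)/5$. On copy $a$, the two-class classifier $(C_a,C_{a+1})$ is correct wherever the full classifier is. Its error on that copy of $\Omega'$ is thus below $2/5$, and the corresponding block of $C_{a+1}-C_a$ has the form (6). Here $c,w,E$ depend on $a$.

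Let $I_a$ be the set of indices $i$ for which test $i$ of copy $a$ is recognized correctly and $|\kappa h_i(w)|>3\eta$. For such a test pattern $x$,

$$c\,(\kappa h_i(w)+\eta^2+x^TEx)>0,\qquad|\eta^2+x^TEx|\le3\eta. \tag{17}$$

It follows that $\operatorname{sign}(c)\,\kappa h_i(w)>3\eta$. Since $\|E\|\le\eta$, the form $g_{a+1}-g_a$ is positive definite on $\operatorname{span}\{e_i:i\in I_a\}$.

Let $\mathcal W=\operatorname{span}\{e_i:i\in I_1\cap I_2\}$. By (S) and the bound on the error rates,

$$\dim\mathcal W\ge\bigl(1-\tfrac25(1-\rho)-2\delta\bigr)D. \tag{18}$$

Every nonzero $x\in\mathcal W$ satisfies $0\le g_1(x)<g_2(x)<g_3(x)\le\|x\|^2$. Thus $\mathcal W$ meets both $\mathcal V_2$ and $\mathcal V_2^\perp$ only in zero, and so

$$2\dim\mathcal W\le d+\lfloor\rho d\rfloor\le(1+\rho+10\delta)D. \tag{19}$$

Together, (18) and (19) give $1-\rho\le70\delta$, a contradiction. □

### 3.5 Consequence for MELS

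**Corollary 1.** *Assume NP ≠ RP, and fix $K\ge2$ and $0<\varepsilon<1/2$. No randomized polynomial-time method returns, with probability at least $1/2$ on every balanced training set separable by subspaces, rational base matrices with error below $1-1/K-\varepsilon$.*

*Proof.* Run the method within its time bound on the training sets of Theorem 3, and compute the error of its output exactly. Accept if this error is below $1-1/K-\varepsilon$. This decides satisfiability with one-sided error. □

The corollary covers every polynomial-time implementation of MELS or LSM, whatever its initialization, loss function, learning coefficients, restarts and subspace dimensions. It does not contradict an asymptotic statement about local minima. It rules out strengthening that statement to an efficient worst-case guarantee of any constant advantage over guessing.

## 4 Conclusions

Unless P = NP, the critical padding ratio for error-free subspace training is exactly $1/2$ for two classes and exactly $1$ for every fixed larger number of classes. For two classes, the best error that can be guaranteed in polynomial time jumps at this ratio from the guessing level to zero.

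The proofs use worst-case training sets with inverse-polynomial margin and a small fraction of zero coordinates. They make no claim about constant margins or typical data. One threshold also remains undetermined. For $K\ge3$, beating guessing by a constant is hard when $\rho<1/4$. It is easy when $\rho\ge1/2$, since applying Theorem 1 to two classes and giving the others the zero subspace yields error at most $1-2/K$ on balanced sets. We leave the range $1/4\le\rho<1/2$ open.

## Appendix

### A Proof of Theorem 1

Linear programming finds symmetric rational matrices $A_s$, of polynomial bit length, with $x^T(A_k-A_s)x\ge1$ for all $(x,k)\in\Omega$ and $s\ne k$.

For arbitrary $K$, take the $2d\times d$ base matrices

$$U_s=\begin{pmatrix}I\\I-\theta A_s\end{pmatrix},\qquad C_s=\bigl(I+(I-\theta A_s)^2\bigr)^{-1}=\tfrac12I+\tfrac\theta2A_s+O(\theta^2\|A_s\|^2). \tag{20}$$

They separate $\Omega$ for a sufficiently small rational $\theta>0$ of polynomial bit length.

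For $K=2$, scale $A=A_1-A_2$ to have norm one, and diagonalize it. Set aside one eigenvalue equal to $\pm1$. Divide the other $d-1$ eigenvalues into $\lfloor d/2\rfloor$ groups of size at most two, and give each group one new coordinate.

Extend a single eigenvalue $\alpha$ to $\operatorname{diag}(\alpha,-\alpha)$. For a pair $\alpha,\beta$, choose $\sigma\in\{-1,1\}$ with $\sigma(\alpha+\beta)\ge0$. Then $(\sigma-\alpha)(\alpha+\beta)\ge0$, and we extend $\operatorname{diag}(\beta,\alpha)$ to

$$\begin{pmatrix}\beta&0&0\\0&\alpha&\zeta\\0&\zeta&\sigma-\alpha-\beta\end{pmatrix},\qquad\zeta=\sqrt{(\sigma-\alpha)(\alpha+\beta)}. \tag{21}$$

The lower block has trace $\sigma-\beta$ and determinant $-\sigma\beta$, so (21) has eigenvalues $\beta,-\beta,\sigma$.

The extension of $A$ is therefore an orthogonal sum of blocks $(\pm1)$ and $\operatorname{diag}(\beta,-\beta)$ with $|\beta|\le1$. A block $(\pm1)$ is a difference of projections. So is $\operatorname{diag}(\beta,-\beta)$: use the lines spanned by $(\sqrt{1+\beta},\sqrt{1-\beta})$ and $(\sqrt{1-\beta},\sqrt{1+\beta})$. Hence $A$ is the leading block of a difference $P_1-P_2$ on $\mathbb R^{d+\lfloor d/2\rfloor}$.

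The normalized $A$ has margin at least $2^{-\mathrm{poly}}$ in the input length. It suffices to compute a spectral decomposition to polynomially many bits, apply the construction to its diagonal factor, and round the resulting bases. A projection is a Lipschitz function of a nearly orthonormal base matrix, so separation is preserved. □

The number $\lfloor d/2\rfloor$ is exact for reproducing every quadratic form up to a positive factor. Indeed, let $A$ have one eigenvalue $-1$ and $d-1$ eigenvalues in $(0,1)$. Then $F_A$ takes both values $-1$ and $d-2$ on $(0,1)$, and Lemma 2 forces $2m\ge d-1$.

### B Proof of Lemma 3

We first prove a sampling lemma, which is also used in Appendix C. Its first step is the standard fourth-moment argument [16, Chapter 9]. For a polynomial $f$, let $[f]$ denote the largest modulus of a coefficient.

**Lemma 5.** *For every fixed $\varepsilon>0$ there is an integer $b\ge1$ with the following property. One can construct, in time polynomial in $n$, a list $\Gamma$ of integer vectors in $[-b,b]^n$ such that every real polynomial $f$ of degree at most four satisfies*

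$$|f(v)|\ge[f]/(bn^2) \tag{22}$$

*for all but at most an $\varepsilon$ fraction of $v\in\Gamma$.*

*Proof.* Let $\sigma$ be uniform on $\{-1,1\}^{4n}$. Let $v(\sigma)_i$ be the sum of its $i$-th group of four signs, and put $\varphi(\sigma)=f(v(\sigma))$.

Each coefficient of $f$ can be recovered by setting all but at most four variables to zero and interpolating on $\{0,\pm2,\pm4\}$ in the others. Thus $[f]\le b_0\max|\varphi|$ for an absolute constant $b_0$. Since $\varphi$ has at most $(4n+1)^4$ nonzero Fourier coefficients, $\max|\varphi|\le25n^2(\mathbb E\varphi^2)^{1/2}$.

Bonami's inequality [16] states that $\mathbb E\varphi^4\le9^4(\mathbb E\varphi^2)^2$ in degree at most four. The Paley–Zygmund inequality then gives

$$\Pr\bigl\{|\varphi|\ge[f]/(50b_0n^2)\bigr\}\ge(3/4)^2\,9^{-4}\ge9^{-5}. \tag{23}$$

The two moments used here are unchanged if the signs are only 16-wise independent. Such signs can be drawn uniformly from an explicit list of polynomial length [17].

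Take $r$ independent samples $v_1,\dots,v_r$ obtained from that list, where $r$ is a constant with $(1-9^{-5})^r\le\varepsilon/2$. Except with probability $\varepsilon/2$, some $v_j$ satisfies the inequality inside (23). Choose an integer $q\ge8/\varepsilon$ and consider

$$\psi(a)=f(a_1v_1+\dots+a_rv_r),\qquad a\in G=\{0,\dots,q\}^r. \tag{24}$$

By the Schwartz–Zippel lemma, a nonzero polynomial of degree at most four vanishes on at most an $\varepsilon/2$ fraction of $G$. For each $G'\subset G$ of greater density, $\max_{G'}|\cdot|$ is therefore a norm on these polynomials. The space is finite-dimensional and there are finitely many such subsets. Hence $\max_{G'}|\psi|\ge c_0\max_G|\psi|$ for a constant $c_0>0$ depending only on $\varepsilon$.

It follows that $|\psi(a)|\ge c_0\max_j|f(v_j)|$ for all but an $\varepsilon/2$ fraction of $a\in G$. Let $\Gamma$ list $\sum_ja_jv_j$ over all choices of $v_1,\dots,v_r$ and $a$, and take $b\ge\max(4rq,\,50b_0/c_0)$. □

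We now prove Lemma 3. We use the following theorem of Bellare, Goldwasser, Lund and Russell [13], in the form given in [12]. For every constant $c>1$, a formula can be mapped in polynomial time to subsets $S_1,\dots,S_n$ of a set $U$ and an integer $k_0$, such that:

- if the formula is satisfiable, some $k_0$ of the subsets partition $U$;
- otherwise, every cover of $U$ uses at least $ck_0$ of them.

Take $c=4/\delta^2$. By adding empty subsets, assume that $n\ge\max(|U|,k_0)$.

Choose a prime $q$ between $2n/\delta$ and $4n/\delta$. For uniform $(\alpha,\beta)\in\mathbb Z_q^2$, put

$$\mathcal I=\{1\le j\le n:(\alpha j+\beta\bmod q)<\lfloor\delta q/k_0\rfloor\}. \tag{25}$$

The events $j\in\mathcal I$ are pairwise independent, with a common probability $\pi\in[\delta/(2k_0),\delta/k_0]$. Thus $\mathcal I$ meets a given set of $k_0$ indices with probability at most $\delta$. By Chebyshev's inequality, it misses a given set of at least $ck_0$ indices with probability at most $1/(\pi ck_0)\le\delta/2$.

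Apply Lemma 5 with parameter $\delta/2$ to $n+|U|$ variables $v_j$ $(1\le j\le n)$ and $v_e$ $(e\in U)$. For each $(\alpha,\beta)$ and each $v\in\Gamma$, include the form

$$h(w)=\sum_{j\in\mathcal I}(v_j+b)w_j+\sum_{e\in U}v_e\Bigl(\sum_{j:\,e\in S_j}w_j-w_0\Bigr). \tag{26}$$

Repeat the whole list $(2n+4)/\delta$ times, and put $\tau=1/(8bn^3)$.

For (a), let $w_0^*=1$ and let the other entries of $w^*$ indicate the partition. The second sum in (26) vanishes. The first is nonnegative, and it vanishes unless $\mathcal I$ contains an index of the partition. So at most $\delta D$ forms are nonzero at $w^*$. Enlarge their index set to obtain $J$.

For (b), fix $w$ with $w_0=1$ and an interval of length $\tau$ with midpoint $t$. For fixed $\mathcal I$, regard $f=h(w)-t$ as an affine polynomial in $v$. If the coefficient of some $v_e$ has modulus at least $1/2$, then $[f]\ge1/2$. Otherwise, the indices $j\ge1$ with $w_j\ge1/(2n)$ give a cover, and $\mathcal I$ contains one of them except with probability $\delta/2$.

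In either case, $[f]\ge1/(2n)$ for all but a $\delta/2$ fraction of $(\alpha,\beta)$. For each such pair, (22) gives $|f(v)|\ge\tau$ for all but a $\delta/2$ fraction of $v$. The corresponding values $h(w)$ lie outside the interval. □

### C Proof of Lemma 4

The training set consists of tight clusters, each containing one pattern of every class. Nearby patterns with different labels are a familiar device for imposing equations [7, 14, 15]. Here the clusters lie near a polynomially parametrized intersection of quadrics. A quadratic decision boundary that cuts even a small fraction of them must nearly contain the whole intersection.

**Construction.** Use coordinates $x=(y,t,u,z)$, with $y\in\mathbb R^N$, $t\in\mathbb R$ and $u,z\in\mathbb R^{n+1}$. Write $\ell_i(w)=\sum_{j=0}^n\ell_{ij}w_j$, and define

$$q_j(y,u)=u_j^2+\sum_i\ell_{ij}y_i^2, \tag{27}$$

$$Q_w(x)=\sum_{j=0}^nw_j(q_j+tz_j)=y^TL(w)y+\sum_{j=0}^nw_j(u_j^2+tz_j). \tag{28}$$

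Apply Lemma 5 with parameter $\varepsilon/K^2$ to the variables $v=(y,u,\xi_1,\dots,\xi_n)$, of which there are fewer than $M$. Put

$$R=8Kb^2M^3,\qquad\mu=\frac{\eta}{12Kb^3M^4},\qquad\nu=\frac{\mu}{4bn}. \tag{29}$$

Define the point $x(v)=(y,1,u,z)$ by

$$z_0=-q_0(y,u),\qquad z_j=-q_j(y,u)+\nu\xi_j\quad(1\le j\le n). \tag{30}$$

Let $x_k(v)$ be obtained by adding $\mu k$ to $z_0$. The training set lists $(x_k(v),k)$ for all $v\in\Gamma$ and $1\le k\le K$. For $v\in\Gamma$, all coordinates of $x(v)$ and $x_k(v)$ have modulus at most $3b^2M$.

**Proof of (a) and (c).** For $w$ as in (a),

$$Q_w(x_k(v))=\mu k+\nu\sum_{j\ge1}w_j\xi_j=\mu(k+\omega),\qquad|\omega|\le\tfrac14. \tag{31}$$

Take $g_s=sQ_w-\mu s^2t^2/2$. At $x_k(v)$, for $s\ne k$,

$$g_k-g_s=\mu\bigl(\tfrac12(k-s)^2+(k-s)\omega\bigr)\ge\mu/4. \tag{32}$$

The matrix of $g_s$ is $sL(w)\oplus Z_s$, with $\|Z_s\|\le K^2M$. As the last step of the construction, multiply the coordinates $t,u,z$ of every pattern by $2KM$, and divide $Z_s$ by $(2KM)^2$. This gives (a) and (c). The change of coordinates leaves the leading block of every quadratic form unchanged, so we may prove (b) in the original coordinates.

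**Proof of (b).** A cluster on which the decision is constant has accuracy exactly $1/K$. The decision is therefore nonconstant on more than an $\varepsilon$ fraction of the clusters. Hence there are $s<s'$ that both occur as decisions in more than an $\varepsilon/K^2$ fraction of the clusters. On each of these, the form $A=g_{s'}-g_s$ takes both a positive and a nonpositive value. In particular, $A\ne0$.

Let $a_j$ be the coefficient of $tz_j$ in $A$, and write

$$A=Q_a+\Delta, \tag{33}$$

where the quadratic form $\Delta$ has no monomial $tz_j$. The polynomial

$$f(v)=A(x(v))=\nu\sum_{j\ge1}a_j\xi_j+\Delta(x(v)) \tag{34}$$

has degree at most four. We claim that

$$[f]\ge[\Delta],\qquad[f]\ge\nu|a_j|\quad(1\le j\le n). \tag{35}$$

The second inequality holds because $\Delta(x(v))$ has no monomial consisting of $\xi_j$ alone. For the first, set $\xi=0$. The monomials of $\Delta$ that do not involve $z$ become distinct monomials of degree at most two, and all its other monomials give terms of degree three or four. Up to sign, the coefficients of $z_jy_i$, $z_ju_l$ and $z_jz_l$ in $\Delta$ are those of $u_j^2y_i$, $u_j^2u_l$ and $u_j^2u_l^2$ in $f$, respectively. This proves (35).

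Passing from $x(v)$ to $x_k(v)$ changes $Q_a$ by $\mu ka_0$. At most $M$ monomials of $\Delta$ involve $z_0$, and each changes by at most $6\mu Kb^2M$. On each of the clusters selected above, we therefore have

$$|f(v)|\le\max_k|A(x_k(v))-A(x(v))|\le\mu K|a_0|+6\mu Kb^2M^2[\Delta]. \tag{36}$$

These clusters form more than an $\varepsilon/K^2$ fraction of $\Gamma$, so one of them also satisfies (22). By (29), (35) and (36),

$$[f]\le\mu KbM^2|a_0|+\tfrac12[f],\qquad\text{that is,}\qquad[f]\le2\mu KbM^2|a_0|. \tag{37}$$

If $a_0=0$, then (35) and (37) force $A=0$. Thus $c=a_0\ne0$. Put $w=a/c$, and let $E$ be the leading block of the matrix of $\Delta/c$. Then $w_0=1$, and

$$|w_j|\le2KbM^2\mu/\nu\le R\quad(j\ge1),\qquad\|E\|\le M[\Delta]/|c|\le2\mu KbM^3\le\eta. \tag{38}$$

By (28) and (33), the leading block of $C_{s'}-C_s$ is $c(L(w)+E)$. □

## References

[1] H. Watanabe and S. Katagiri, "Discriminative subspace method for minimum error pattern recognition", *Proc. IEEE Workshop on Neural Networks for Signal Processing*, 1995.

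[2] E. Oja, *Subspace Methods of Pattern Recognition*, Research Studies Press, 1983.

[3] T. Iijima, H. Genchi, and K. Mori, "A theory of character recognition by pattern matching method", *Proc. First Int. Joint Conf. on Pattern Recognition*, 1973.

[4] Y. Wang, "Consistency analysis of nearest subspace classifier", arXiv:1501.06060, 2015.

[5] M. Nokleby, M. Rodrigues, and R. Calderbank, "Discrimination on the Grassmann manifold: fundamental limits of subspace classifiers", arXiv:1404.5187, 2014.

[6] A. Blum and R. Rivest, "Training a 3-node neural network is NP-complete", *Neural Networks*, vol. 5, 1992.

[7] S. Khot and R. Saket, "On the hardness of learning intersections of two halfspaces", *J. Comput. System Sci.*, vol. 77, 2011.

[8] I. Diakonikolas, R. O'Donnell, R. Servedio, and Y. Wu, "Hardness results for agnostically learning low-degree polynomial threshold functions", *Proc. SODA*, 2011.

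[9] R. Livni, S. Shalev-Shwartz, and O. Shamir, "On the computational efficiency of training neural networks", *Proc. NIPS*, 2014.

[10] P. R. Halmos, "Normal dilations and extensions of operators", *Summa Brasil. Math.*, vol. 2, 1950.

[11] J. Avron, R. Seiler, and B. Simon, "The index of a pair of projections", *J. Funct. Anal.*, vol. 120, 1994.

[12] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations", *J. Comput. System Sci.*, vol. 54, 1997.

[13] M. Bellare, S. Goldwasser, C. Lund, and A. Russell, "Efficient probabilistically checkable proofs and applications to approximation", *Proc. STOC*, 1993.

[14] V. Feldman, P. Gopalan, S. Khot, and A. K. Ponnuswami, "On agnostic learning of parities, monomials, and halfspaces", *SIAM J. Comput.*, vol. 39, 2009.

[15] V. Guruswami and P. Raghavendra, "Hardness of learning halfspaces with noise", *SIAM J. Comput.*, vol. 39, 2009.

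[16] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[17] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem", *J. Algorithms*, vol. 7, 1986.
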